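# Group-Control of Microrobot Swarms with Uncertain Turning Rates: A Tower Law for Open-Loop Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of open-loop group-control when the turning rate of each robot is only known to lie in $[1-\delta,1+\delta]$, for a fixed $0<\delta\le 1/5$. The robots are non-interacting points of known speed that move only forward and turn only counterclockwise. We prove that the swarm can still be steered to any accuracy $\varepsilon$. However, for a fixed swarm and a nonzero target that sends no robot straight ahead, the optimal time and workspace grow as a tower of $\kappa-1$ exponentials over $\varepsilon^{-\Theta(1)}$. Here $\kappa$ is the least number of groups that cover the robots to be moved. Under the binary allocation of Li et al., moving each of $n$ robots a fixed distance to a fixed, sufficiently fine accuracy costs a tower of height $\log_2 n\pm O(1)$. One additional group reduces this to $n^{O(\log n)}$. For $\lceil\log_2 n\rceil+2\le m\le n^{1/10}$, we find the best worst-case cost of any allocation with $m$ groups, up to a constant factor in the exponent. In particular, polynomial time requires polynomially many groups.

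## 1 Introduction

Microrobots in a global field all receive the same signal, so they can reach separate goals only if they respond to it differently. One approach builds the differences into the mechanics, for instance through distinct turning rates [3, 13]. Another places a small finite-state machine on each robot, so that robots can be addressed [14]. *Group-control* [9, 10] takes the second approach. A command selects a group, whose members move forward while all other robots turn in place.

Li, Mehri Shervedani, Žefran and Paprotny [9] show that about $\log_2 n$ groups suffice to control the positions of $n$ robots, even locally. Their key step replaces the unilateral inputs by bilateral ones: a turn by $-\theta$ is executed as a turn by $2\pi-\theta$, and a backward step as a forward step between two half-turns. These identities need exactly known turning rates. Since group-control is meant to ease the demands on fabrication, it is natural to ask how far the result extends to rates that are known only up to a tolerance.

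Steering a system with an unknown parameter by one open-loop input is the subject of ensemble control, where polynomial approximation is the standard tool [8, 16]. The closest result is that of Becker and Bretl [2], who steer a single unicycle whose speed and turning rate are scaled by an unknown constant. A general Lie-algebraic criterion is given in [1]. Both [1] and [2] use inputs of either sign. Finite swarms with known distinct rates, or with feedback, are treated in [3]. We know of no earlier upper or lower bound for group-control with unknown rates.

In this paper, we show that approximate controllability survives every tolerance $0<\delta\le1/5$, and we determine its cost. Write $\operatorname{tow}_0(x)=x$ and $\operatorname{tow}_{h+1}(x)=\exp(\operatorname{tow}_h(x))$.

- For a fixed swarm and a nonzero target that sends no robot straight ahead, the optimal time and workspace are $\operatorname{tow}_{\kappa-1}(\varepsilon^{-\Theta(1)})$ as the error $\varepsilon$ tends to $0$. Here $\kappa$ is the least number of groups covering the robots to be moved (Theorem 1).
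- Suppose each robot must move a fixed distance $D$ with a fixed error $\varepsilon\le\min\{1,D/16\}$. The allocation of [9] then needs a tower of height $\log_2n\pm O(1)$ (Theorem 2). Polynomial time would suffice with bilateral inputs (Proposition 6).
- For the same task and $\lceil\log_2 n\rceil+2\le m\le n^{1/10}$, the best allocation with $m$ groups has worst-case cost $n^{\Theta(w)}$, where $w$ is the least integer with $\sum_{v\le w}\binom{m-2}{v}\ge n$ (Theorem 3).

All results concern open-loop plans for point robots with known speed and known initial poses. The constructions ignore collisions and meet the error bound for every admissible rate. The lower bounds assume only that the mean error is small, and obstacles can only strengthen them.

## 2 Background

### 2.1 Group-Control

An *allocation* is a list of groups $G_1,\dots,G_m\subseteq\{1,\dots,n\}$. It is *admissible* if $G_m=\emptyset$, every robot belongs to some group, and no two robots belong to exactly the same groups. Activating $G_m$ turns all the robots. For a set $S$ of robots, the *cover number* $\kappa(S)$ is the least number of groups whose union contains $S$.

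The *binary allocation* has $m=\lceil\log_2(n+2)\rceil+1$ groups. For $g<m$, robot $j$ belongs to $G_g$ when the binary digit of $j$ with weight $2^{g-1}$ is $1$. Up to the numbering of the groups, this is the allocation of [9].

### 2.2 Two Classical Facts

The lower bounds use the following results.

**Two-constants theorem** [15]. Let $f$ be holomorphic in the upper half-plane and continuous on its closure, with $|f|\le A$. If $|f|\le a$ on a real interval $E$, then $|f(\mathrm i)|\le a^\gamma A^{1-\gamma}$, where $\gamma=\frac1\pi\int_E\frac{dx}{1+x^2}$.

**Sign patterns** [4]. A list of $n$ linear forms on $\mathbb R^N$ takes at most $(n+1)^N$ sign vectors in $\{+,-\}^n$.

## 3 Modeling

### 3.1 Dynamics

We use the dynamics of [9], in units where the forward speed and the nominal turning radius are $1$. Robot $j$ has an unknown constant turning rate
$$\omega_j\in I=[1-\delta,1+\delta],\qquad 0<\delta\le 1/5 .$$
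A *plan* is a finite sequence of group activations with nonnegative durations, chosen without knowledge of the rates. Let $\tau_g(t)$ be the time for which $G_g$ has been active up to time $t$. The path length and the turning time of robot $j$ are
$$s_j=\sum_{g:\,j\in G_g}\tau_g,\qquad \varphi_j=\sum_{g:\,j\notin G_g}\tau_g .$$
We identify the initial frame of each robot with $\mathbb C$, so that the robot starts at $0$ and faces the positive real axis. If its rate is $\omega$, its position is
$$z_j(t,\omega)=\int_0^t e^{\mathrm i\omega\varphi_j}\,ds_j. \tag{1}$$
Both $s_j$ and $\varphi_j$ are nondecreasing, because the input is unilateral.

### 3.2 Cost of a Plan

A plan of duration $T$ has *excursion* $X=\max_{j,t}|z_j(t,1)|\le T$. A workspace that accommodates the plan at the nominal rate has diameter at least $X$.

**Definition 1.** Let $p\in\mathbb C^n$ be a target and $0<\varepsilon\le1$. The *optimal time* $T^*(p,\varepsilon)$ is the infimum of the durations of plans with $|z_j(T,\omega)-p_j|\le\varepsilon$ for all $j$ and all $\omega\in I$. The *optimal excursion* $X^*(p,\varepsilon)$ is the infimum of the excursions of plans that satisfy the weaker condition
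$$\frac1{2\delta}\int_I|z_j(T,\omega)-p_j|\,d\omega\le\varepsilon\quad\text{for all } j. \tag{2}$$

Thus $X^*\le T^*$. We bound $T^*$ from above and $X^*$ from below. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 4 Controllability Analysis

Throughout this section the allocation is admissible. Put
$$J=[3/4,\,5/4]\supset I,\qquad \Omega=\{\omega\in\mathbb C:|\omega-1|\le 3/4\},\qquad \xi=e^{\mathrm i\pi\omega/2}.$$

### 4.1 Unilateral Primitives

Let $P(x)=d_0+\dots+d_Nx^N$ have nonnegative coefficients. The primitive $\operatorname{Run}(G,P)$ activates $G$ for the times $d_0,\dots,d_N$, and follows each of these activations by $G_m$ for time $\pi/2$. Its effect is as follows.

- A robot in $G$ with initial turning time $\varphi$ is displaced by $e^{\mathrm i\omega\varphi}P(\xi)$. Its turning time grows by $(N+1)\pi/2$.
- A robot outside $G$ stays in place. Its turning time grows by $(N+1)\pi/2+P(1)$, which is the duration of the primitive.

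Approximation by polynomials with nonnegative coefficients has been studied in its own right [12]. We need the following quantitative form.

**Proposition 1.** *Let $F$ be holomorphic near $\Omega$ with $|F|\le B$ on $\Omega$, and let $0<\eta\le1$. There is a polynomial $P$ with nonnegative coefficients such that*
$$|P(\xi)-F(\omega)|\le\eta\ \text{ on } J,\qquad \deg P\le C\ln(2+B/\eta),\qquad P(1)\le(2+B/\eta)^C .$$

*Proof.* Put $y=1+\xi^2=1-e^{\mathrm i\pi(\omega-1)}$. On $J$ we have $|y|\le2\sin(\pi/8)<0.77$. The inverse map $\omega=1+\operatorname{Log}(1-y)/(\mathrm i\pi)$ sends the disc $|y|\le0.9$ into $\Omega$, because $\ln10<3\pi/4$. Hence $F=\sum_kc_ky^k$ on $J$, with $|c_k|\le B\cdot0.9^{-k}$.

Write $c_k=\sum_{q=0}^3\mathrm i^qc_{k,q}$ with $0\le c_{k,q}\le|c_k|$. On $J$,
$$\mathrm i^q=\xi^q(1-y)^{-q/2}.$$
The series of $(1-y)^{-q/2}$ has nonnegative coefficients, and its value at $0.9$ is less than $32$. Multiplying the series gives
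$$F=\sum_{q=0}^3\sum_{k\ge0}h_{k,q}\,\xi^qy^k,\qquad 0\le h_{k,q}\le32B\cdot0.9^{-k}.$$
Let $P(x)=\sum_q\sum_{k<K}h_{k,q}x^q(1+x^2)^k$. Then $\deg P\le2K+1$ and $P(1)\le128B\cdot3^K$. Since $0.77/0.9<6/7$, the error on $J$ is at most $900B(6/7)^K$. Take $K=\lceil7\ln(900(2+B/\eta))\rceil$. ∎

To change relative orientations, we use binomial weights, as in NMR pulse design [6]:
$$\operatorname{Turn}(G,\theta,K)=\operatorname{Run}\big(G,\ \theta\,2^{-K}(1+x^2)^K\big).$$
For rates in $J$, this moves every robot by at most $\theta2^{-K}$. It adds $(2K+1)\pi/2$ to every turning time, and a further $\theta$ for the robots outside $G$.

We also need an interpolation bound. On $\Omega$ we have $1/4\le|\omega|\le7/4$, and $(e^x-1)/x$ has no zero in $|x|\le2$. Hence, for $\omega\in\Omega$ and $\alpha,\alpha'\in[0,1]$,
$$|e^{\mathrm i\omega\alpha}|\le e,\qquad|e^{\mathrm i\omega\alpha}-e^{\mathrm i\omega\alpha'}|\ge c|\alpha-\alpha'|. \tag{3}$$
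Suppose $\alpha_1,\dots,\alpha_\rho\in[0,1]$ differ pairwise by at least $\gamma$. By (3), the Lagrange basis polynomials for the nodes $e^{\mathrm i\omega\alpha_j}$ have coefficients that are holomorphic near $\Omega$ and bounded on $\Omega$ by $(C/\gamma)^{\rho-1}$.

### 4.2 Control of One Group

**Proposition 2.** *Suppose a plan of duration $t$ is given. Let $R$ be a set of $\rho\ge1$ robots in one group $G$, with targets $|p_j|\le D$, and let $0<\eta\le1$. The plan can be extended so that, for all rates in $I$, each $j\in R$ ends within $\eta$ of $p_j$, and each robot outside $G$ ends within $\eta$ of its position at time $t$. The total duration is at most*
$$\exp(C^\rho\Lambda),\qquad\Lambda=t+\ln\frac{3+D}{\eta}.$$

*Proof.* Choose at most $\rho-1$ groups $G'_1,G'_2,\dots$ that distinguish the robots of $R$, by repeatedly splitting a class of robots not yet distinguished. The numbers
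$$\beta_j=\sum_{k:\,j\notin G'_k}2^{-k}\in[0,1),\qquad j\in R,$$
differ pairwise by at least $2^{-\rho}$.

Let $U$ be the concatenation of the primitives $\operatorname{Turn}(G'_k,2^{-k},K)$, with $K=\lceil\log_2(2\rho/\eta)\rceil$. Then $U$ moves each robot by at most $\eta/(2\rho)$. For $j\in R$ it adds $\Gamma+\beta_j$ to $\varphi_j$, where $\Gamma\le C\rho^2\Lambda$ does not depend on $j$. Its duration is at most $\Gamma+1$.

The remaining displacement of robot $j$, in its frame at time $t$, is
$$E_j(\omega)=e^{-\mathrm i\omega\varphi_j(t)}\big(p_j-z_j(t,\omega)\big).$$
This function is entire, and $|E_j|\le e^t(D+te^t)\le e^{3\Lambda}$ on $\Omega$. Lagrange interpolation gives functions $F_0,\dots,F_{\rho-1}$, holomorphic near $\Omega$ and bounded on $\Omega$ by $\exp(C\rho^2\Lambda)$, with
$$\sum_{l<\rho}F_l(\omega)e^{\mathrm i\omega l\beta_j}=E_j(\omega),\qquad j\in R. \tag{4}$$

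Append the sequence
$$\operatorname{Run}(G,P_0),\ U,\ \dots,\ \operatorname{Run}(G,P_{\rho-1}),\ U.$$
Just before run $l$, robot $j\in R$ has turning time $\varphi_j(t)+A_l+l\beta_j$, where
$$A_0=0,\qquad A_{l+1}=A_l+(\deg P_l+1)\pi/2+\Gamma .$$
Choose the $P_l$ successively by Proposition 1, so that $P_l(\xi)$ approximates $e^{-\mathrm i\omega A_l}F_l(\omega)$ within $\eta/(2\rho)$. By (4), the runs displace $j\in R$ by $p_j-z_j(t,\omega)$, up to an error of $\eta/2$. They do not move the robots outside $G$. The copies of $U$ move any robot by at most $\eta/2$ in total.

Finally, put $Q_l=A_l+\rho^2\Lambda$. The function approximated by $P_l$ is bounded by $e^{CQ_l}$ on $\Omega$. Therefore $\deg P_l\le CQ_l$, $P_l(1)\le e^{CQ_l}$, and $Q_{l+1}\le CQ_l$. It follows that $Q_\rho\le C^\rho\rho^2\Lambda$. The total duration is at most $t+A_\rho+\rho+\sum_lP_l(1)\le\exp(C^\rho\Lambda)$. ∎

### 4.3 Control of the Swarm

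Let $S(p)=\{j:p_j\ne0\}$ be the set of robots to be moved.

**Proposition 3.** *Suppose $|p_j|\le D$ for all $j$, and the groups $G_{g_1},\dots,G_{g_h}$ cover $S(p)$. Put*
$$R_l=G_{g_l}\setminus\bigcup_{k>l}G_{g_k},\qquad a_l=C^{|R_l|}\Big(1+l+\ln\frac{3+D}\varepsilon\Big),$$
*with $C$ as in Proposition 2. If $b\ge2a_1$ and $\operatorname{tow}_{l-1}(b)\ge4a_l^2$ for $2\le l\le h$, then $T^*(p,\varepsilon)\le\operatorname{tow}_h(b)$. In particular, $T^*$ is always finite.*

*Proof.* For $l=1,\dots,h$, apply Proposition 2 to $R_l\subseteq G_{g_l}$ with $\eta=2^{-l}\varepsilon$, skipping empty sets. A robot in $R_l$ lies outside all later groups, so its final error is at most $\varepsilon$. A robot in none of the groups has target $0$ and moves by at most $\varepsilon$.

The duration $t_l$ after $l$ stages satisfies $t_0=0$ and $t_l\le\exp(a_l\max\{1,t_{l-1}\})$. The assumptions on $b$ give $t_l\le\operatorname{tow}_l(b)^{1/2}$ by induction. ∎

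## 5 Motion Planning Complexity

The construction pays one exponential for each group in the cover. We now show that this is necessary. A robot that has turned for a long time has an uncertain heading, and it needs a very long path to produce a displacement that does not depend on its rate. This is related to the exponential cost of superoscillation [5]. While the robot travels that path, the robots outside its active group keep turning, so their own task becomes harder still.

### 5.1 Effective Path Length

Fix a plan that satisfies (2), for any allocation, and let $X$ be its excursion. We first observe that
$$\text{robot } j \text{ travels at most } 3X \text{ while } \varphi_j\in[a,a+1],\quad\text{for every } a. \tag{5}$$
Indeed, these times form an interval. At the nominal rate, the heading throughout that interval has component at least $\cos(1/2)>2/3$ along $e^{\mathrm i(a+1/2)}$, and the net displacement is at most $2X$. In particular, $s_j\le3X(1+\varphi_j)$ at all times.

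Next we average over the rate, using the classical infinite-convolution window [7]. Let
$$Z=\sum_{l\ge1}\alpha_l(V_l+V_l'),\qquad\alpha_l=\frac{\delta}{4l(l+1)},$$
where the $V_l,V_l'$ are independent and uniform on $[-1,1]$. Then $Z$ is symmetric, $|Z|\le\delta/2$, and $Z$ has a density bounded by $4/\delta$. Its characteristic function is
$$W(\varphi)=\prod_{l\ge1}\Big(\frac{\sin\alpha_l\varphi}{\alpha_l\varphi}\Big)^2.$$
Each factor with $2l+1\le\sqrt{\delta\varphi/e}$ is at most $e^{-2}$, and there are at least $(\sqrt{\delta\varphi/e}-3)/2$ such factors. Thus, for $\varphi\ge0$,
$$0\le W(\varphi)\le\min\big\{1,\ e^{3-\sqrt{\delta\varphi}/2}\big\}. \tag{6}$$

Define the smoothed endpoint and the *effective path length* of robot $j$ by
$$f_j(\omega)=\mathbb E\,z_j(T,\omega+Z)=\int_0^Te^{\mathrm i\omega\varphi_j}W(\varphi_j)\,ds_j,\qquad M_j=\int_0^TW(\varphi_j)\,ds_j .$$
By (2) and the bound on the density of $Z$,
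$$|f_j(\omega)-p_j|\le8\varepsilon\qquad\text{for }\omega\in[1-\delta/2,\,1+\delta/2]. \tag{7}$$

**Proposition 4.** *We have $M_j\ge|p_j|-8\varepsilon$. If the distance $\Delta$ from $p_j$ to the ray $[0,\infty)$ is at least $8\varepsilon$, then also*
$$M_j\ge\Delta\Big(\frac{\Delta}{8\varepsilon}\Big)^{\delta/7}-|p_j| .$$

*Proof.* Since $\varphi_j\ge0$, we have $|f_j|\le M_j$ on the closed upper half-plane. With (7), this gives the first bound.

The number $f_j(\mathrm i)$ is real and nonnegative. The two-constants theorem, applied to $f_j-p_j$ and the interval in (7), gives
$$\Delta\le|f_j(\mathrm i)-p_j|\le(8\varepsilon)^\gamma(M_j+|p_j|)^{1-\gamma},\qquad\gamma\ge\frac{\delta}{\pi(1+1.1^2)}\ge\frac\delta7 .$$
Hence $M_j+|p_j|\ge\Delta\,(\Delta/(8\varepsilon))^{\gamma/(1-\gamma)}$, and the second bound follows. ∎

### 5.2 The Tower Law

**Proposition 5.** *Let $S$ be a nonempty set of robots. Suppose each $j\in S$ belongs to at most $d$ groups and has $M_j\ge M>0$. Put $\mu=\delta M/(2048d)$ and $l_0=\lceil\mu^{-2}\rceil$. Then $X\ge\delta M/500$. If $\kappa(S)>l_0$, then also*
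$$X\ge\operatorname{tow}_{\kappa(S)-l_0}\big(\max\{1,\sqrt\mu\}\big).$$

*Proof.* **Step 1: each robot travels far while turning little.** For each $j\in S$ there is a time $t_j$ at which $\sigma=s_j(t_j)$ and $\varphi=\varphi_j(t_j)$ satisfy
$$\sigma\ge M/2,\qquad W(\varphi)\ge\frac{M^2}{4\sigma^2}.$$
Otherwise $M_j<M/2+\int_{M/2}^\infty M^2/(4s^2)\,ds=M$. By (6),
$$\sigma\ge\frac M{10}\,e^{\sqrt{\delta\varphi}/4}. \tag{8}$$
Put $r=10\sigma/M\ge5$. By (8) and the inequality $\ln^2r\le16e^{-2}\sqrt r$,
$$1+\varphi\le1+\frac{16\ln^2r}{\delta}\le\frac{36\sqrt r}{\delta}.$$
Since $\sigma\le3X(1+\varphi)$, we obtain
$$X\ge\frac{\delta\sqrt{\sigma M}}{342}\ge\frac{\delta M}{500}. \tag{9}$$

**Step 2: ordering the groups.** Let $\kappa=\kappa(S)$. For $l=1,\dots,\kappa$ we choose a robot $j_l$ and a group $G_{g_l}$. Among the robots of $S$ outside $G_{g_1},\dots,G_{g_{l-1}}$, let $j_l$ have the smallest time $t_j$. Such robots exist because $l-1<\kappa$. Put $\sigma_l=s_{j_l}(t_{j_l})$, and choose a group $G_{g_l}$ containing $j_l$ with $\tau_{g_l}(t_{j_l})\ge\sigma_l/d$.

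The chosen groups are distinct, and the times $t_{j_l}$ are nondecreasing. Robot $j_{l+1}$ turns whenever one of the first $l$ chosen groups is active. Therefore
$$\varphi_{j_{l+1}}(t_{j_{l+1}})\ge\Phi_l:=\frac{\sigma_1+\dots+\sigma_l}{d}.$$

**Step 3: iteration.** Put $x_l=\sqrt{\delta\Phi_l}/32$. Each $\sigma_k$ is at least $M/2$, so $x_l^2\ge l\mu$. For $l<\kappa$, (8) gives $\sigma_{l+1}\ge(M/10)e^{8x_l}$. Substituting this into $\Phi_{l+1}\ge\sigma_{l+1}/d$ and into (9) yields
$$x_{l+1}^2\ge\frac\mu5\,e^{8x_l},\qquad X\ge\mu e^{4x_l}.$$
For $l\ge l_0$ we have $x_l^2\ge\max\{\mu,1/\mu\}$, and hence $\mu e^{2x_l}\ge7\mu x_l^2\ge7$. Thus both $x_{l+1}$ and $X$ are at least $e^{x_l}$ for $l_0\le l<\kappa$. Iterating from $x_{l_0}\ge\max\{1,\sqrt\mu\}$ proves the claim. ∎

The upper and lower bounds now give towers of the same height.

**Theorem 1.** *Fix $0<\delta\le1/5$, an admissible allocation, and a target $p\ne0$ with no coordinate in $(0,\infty)$. Let $\kappa=\kappa(S(p))$. There is a constant $A$, depending on the allocation and on $p$, such that for all sufficiently small $\varepsilon$,*
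$$\operatorname{tow}_{\kappa-1}\big(\varepsilon^{-\delta/20}\big)\le X^*(p,\varepsilon)\le T^*(p,\varepsilon)\le\operatorname{tow}_{\kappa-1}\big(\varepsilon^{-A}\big).$$

*Proof.* Apply Proposition 3 to a minimum cover of $S(p)$. For small $\varepsilon$, all the numbers $2a_l$ are at most $b=A\ln(1/\varepsilon)$ for a suitable $A$. Since $b^2\le e^b$, the hypotheses on $b$ hold. Hence $T^*\le\operatorname{tow}_\kappa(b)=\operatorname{tow}_{\kappa-1}(\varepsilon^{-A})$.

For small $\varepsilon$, Proposition 4 gives $M_j\ge M=\varepsilon^{-\delta/8}$ for every $j\in S(p)$ and every plan satisfying (2). Apply Proposition 5 with $d=m$. For small $\varepsilon$ we have $\sqrt\mu\ge\varepsilon^{-\delta/20}\ge1$, so $l_0=1$. This gives the lower bound when $\kappa\ge2$. When $\kappa=1$, use $X\ge\delta M/500\ge\sqrt\mu$. ∎

**Remark 1.** The excursion tends to infinity as $\varepsilon\to0$, however close $p$ is to the starting configuration. Thus the *local* controllability that [9] uses for motion among obstacles has no open-loop counterpart at a positive tolerance, even with unlimited time.

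**Example 1.** The six-robot swarm of [9] has the groups $\{1,3,5\}$, $\{2,3,6\}$, $\{4,5,6\}$ and $\emptyset$. Suppose some robots must move one unit backward and the rest must end where they started. The cost is $\varepsilon^{-\Theta(1)}$ for robots $4,5$, it is $\exp(\varepsilon^{-\Theta(1)})$ for robots $1,6$, and it is $\exp(\exp(\varepsilon^{-\Theta(1)}))$ for robots $1,2,4$.

### 5.3 Comparison with Bilateral Control

A *bilateral plan* may also run activations in reverse. Its duration is the sum of the absolute activation times. Formula (1) remains valid, and $\operatorname{Turn}$ is now defined for negative $\theta$.

**Proposition 6.** *For an admissible allocation, every target with $|p_j|\le D$ can be reached within $\varepsilon$, for all rates in $I$, by a bilateral plan of duration at most $(2^m(2+D)/\varepsilon)^C$.*

*Proof.* Fix a robot $j$ and a group $G$ containing it. With $g$ ranging over $1,\dots,m-1$, expand
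$$\prod_{g:\,j\notin G_g}\frac{x_g-1}{\xi^2-1}\prod_{g:\,j\in G_g}\frac{\xi^2-x_g}{\xi^2-1}=\sum_{Y}c_Y(\omega)\prod_{g\in Y}x_g .$$
Since $\xi^2\ne1$ on $\Omega$, the $c_Y$ are holomorphic near $\Omega$ and bounded on $\Omega$ by $C^m$. For a robot $j'$, set $x_g=1$ if $j'\in G_g$ and $x_g=\xi^2$ otherwise. The expression then equals $1$ for $j'=j$ and $0$ for $j'\ne j$.

Put $\eta=4^{-m}\varepsilon$. For each $Y$, let $P$ approximate $p_jc_Y$ within $\eta$ as in Proposition 1, and do the following.

1. Activate each $G_g$ with $g\in Y$ for time $\pi$.
2. Apply $\operatorname{Run}(G,P)$ and then $\operatorname{Turn}(G,-P(1),K)$, with $K=\lceil\log_2(2+P(1)/\eta)\rceil$. All turning times have grown by the same amount in this step. Cancel it by running $G_m$ in reverse.
3. Run step 1 in reverse.

Step 2 restores the headings, so step 3 exactly cancels the displacement of step 1, and all turning times return to $0$. A robot in $G$ is displaced by $p_jc_Y\prod_{g\in Y}x_g$, up to $2\eta$. The other robots have no net displacement.

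Doing this for all $j$ and $Y$ uses at most $4^{m-1}$ blocks and reaches $p$ within $\varepsilon$. Proposition 1 gives the bound on the duration. ∎

**Remark 2.** For the binary allocation, $2^m=O(n)$, so this bound is polynomial in $n$, $D$ and $1/\varepsilon$. If all rates are exactly $1$, the identities of [9] execute a reverse activation of length $t$ in time $O(1+t)$, so a unilateral plan achieves a polynomial bound as well. The tower therefore needs both the unilateral input and the uncertain rate.

## 6 Instantiations of the Group Allocation

We now let $n$ grow. Throughout this section $\delta$, $D$ and $\varepsilon$ are fixed, with
$$0<\delta\le1/5,\qquad D>0,\qquad0<\varepsilon\le\min\{1,D/16\}. \tag{10}$$
"Large $n$" means larger than a threshold that depends only on these three numbers.

### 6.1 The Binary Allocation

**Theorem 2.** *Assume (10). Put $h=\lfloor\log_2n\rfloor+1$ and $l_0=\lceil(4096/(\delta D))^2\rceil$. There is a constant $b=b(D,\varepsilon)$ with the following property. Under the binary allocation with $h>l_0$, every target with $|p_j|=D$ for all $j$ satisfies*
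$$\operatorname{tow}_{h-l_0}(1)\le X^*(p,\varepsilon)\le T^*(p,\varepsilon)\le\operatorname{tow}_h(b).$$

*Proof.* Each robot of $S=\{1,2,4,\dots,2^{h-1}\}$ belongs to exactly one group, and these groups are distinct. Thus $\kappa(S)=h$. Proposition 4 gives $M_j\ge D/2$, and Proposition 5 with $d=1$ gives the lower bound.

For the upper bound, apply Proposition 3 to $G_1,\dots,G_h$. The set $R_l$ consists of the robots whose leading binary digit has weight $2^{l-1}$, so $|R_l|\le2^{l-1}$. Hence $4a_l^2$ is bounded by a doubly exponential function of $l$ that does not depend on $n$. This function is smaller than $\operatorname{tow}_{l-1}(1)$ for all but finitely many $l$. A sufficiently large $b$ therefore meets all the conditions. ∎

**Remark 3.** Activating robots one at a time corresponds to the groups $\{1\},\dots,\{n\},\emptyset$. The same proof applies to this allocation with $h=n$.

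### 6.2 One Additional Group

A group containing all the robots reduces the cover number to $1$. Proposition 2 is then still doubly exponential in $n$, because its runs are executed one after another. Interleaving the runs does much better.

**Proposition 7.** *Consider an admissible allocation with $m\le n$ in which $G_{m-1}$ contains every robot. Suppose all the sets*
$$B_j=\{g\le m-2:\ j\notin G_g\}$$
*have size at most $w$, where $w$ is an integer with $1\le w\le2+\log_2n$. Then, for large $n$, every target with $|p_j|\le D$ satisfies $T^*(p,\varepsilon)\le n^{Cw}$.*

**Remark 4.** In particular, adding the group of all robots to the binary allocation reduces the tower of Theorem 2 to $n^{O(\log n)}$.

*Proof.* **The plan.** Put $\eta=n^{-5}$. A *visit* to $Y\subseteq\{1,\dots,m-2\}$ with amplitude $d\ge0$ has three parts. It activates each $G_g$ with $g\in Y$ for time $\eta$, then $G_{m-1}$ for time $d$, and then each remaining $G_g$ with $g\le m-2$ for time $\eta$. A visit adds $|B_j|\eta$ to $\varphi_j$, whatever $Y$ and $d$ are.

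List the triples $(j,Y,r)$ with $Y\subseteq B_j$ and $0\le r\le w$. Their number is $L\le4n^2(w+1)$. Number them from $0$ so that $(j,Y,r)$ has index $l(j,Y)+r$. A *sweep* performs a visit to $Y$ for each triple in this order, and then activates $G_m$ for time $\pi/2$.

We will choose polynomials $P_{j,Y,r}$ of degree at most $N$ with nonnegative coefficients. The plan consists of sweeps $0,\dots,N$. In sweep $s$, the amplitude for a triple is the coefficient of $x^s$ in its polynomial.

**The displacement.** For $0\le v\le w$, put
$$\lambda_v=1+\frac{2L\eta v}{\pi},\qquad\eta_v=\frac{\eta}{\lambda_v},\qquad x_v(\nu)=e^{\mathrm i\nu v\eta_v}.$$
Consider a robot $j'$ with rate $\omega\in I$, and let $v'=|B_{j'}|$ and $\nu=\lambda_{v'}\omega$. For large $n$, all $\lambda_v$ are at most $25/24$, so $\nu\in J$. A sweep adds $\lambda_{v'}\pi/2$ to $\varphi_{j'}$. The activations of $G_{m-1}$ therefore displace this robot by
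$$\sum_{j,Y,r}P_{j,Y,r}\big(e^{\mathrm i\pi\nu/2}\big)\;x_{v'}(\nu)^{\,l(j,Y)+r}\;e^{\mathrm i\nu\eta_{v'}|Y\cap B_{j'}|}. \tag{11}$$

**The amplitudes.** The numbers $v\eta_v$ lie in $[0,1]$, and consecutive ones differ by $\eta/(\lambda_v\lambda_{v+1})\ge\eta/2$. Let $\sum_{r=0}^wc_{v,r}(\nu)x^r$ be the Lagrange polynomial that equals $1$ at $x_v(\nu)$ and $0$ at the other $w$ nodes. With $v=|B_j|$, define
$$F_{j,Y,r}(\nu)=p_j\,(-1)^{v-|Y|}\,\big(e^{\mathrm i\nu\eta_v}-1\big)^{-v}\,x_v(\nu)^{-l(j,Y)}\,c_{v,r}(\nu).$$
Substitute $F_{j,Y,r}(\nu)$ for the polynomial values in (11). The sum over $r$ removes all $j$ with $v\ne v'$. For $v=v'$ the powers of $x_v$ cancel, and the sum over $Y$ equals
$$p_j\prod_{g\in B_j}\frac{e^{\mathrm i\nu\eta_v\mathbf 1[g\in B_{j'}]}-1}{e^{\mathrm i\nu\eta_v}-1}=p_j\,\mathbf 1[B_j\subseteq B_{j'}].$$
The two sets have equal size, so inclusion forces $j=j'$. Thus the whole sum is $p_{j'}$.

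By (3) and $Lw\eta\le1$, each $F_{j,Y,r}$ is holomorphic near $\Omega$ and bounded on $\Omega$ by $D(C/\eta)^{2w}$. Choose $P_{j,Y,r}$ by Proposition 1, with accuracy $\varepsilon/(2L)$. Then (11) is within $\varepsilon/2$ of $p_{j'}$. For large $n$ we have $N\le Cw\ln n$ and $P_{j,Y,r}(1)\le n^{Cw}$.

The activations of length $\eta$ last at most $(N+1)Lm\eta$ in total. This tends to $0$, so they add at most $\varepsilon/2$ to the error. The duration of the plan is at most $n^{Cw}$. ∎

### 6.3 The Best Allocation

We finally show that no allocation improves on Proposition 7 by more than a constant factor in the exponent.

**Theorem 3.** *Assume (10), let $n$ be large, and let $\lceil\log_2n\rceil+2\le m\le n^{1/10}$. Let $w$ be the least integer with $\sum_{v=0}^w\binom{m-2}{v}\ge n$.*

*(a) Some admissible allocation with $m$ groups has $T^*(p,\varepsilon)\le n^{Cw}$ for every target with $|p_j|\le D$.*

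*(b) For every allocation with $m$ groups, all but at most $2^{n^{0.9}}$ of the $2^n$ targets $p\in\{-D,D\}^n$ have $X^*(p,\varepsilon)\ge n^{w/1000}$.*

**Remark 5.** Since $n\le m^w$, the worst-case cost is superpolynomial whenever $m=n^{o(1)}$. For $m=O(\log n)$ in the stated range, the inequality $n\le(em/w)^w$ forces $w=\Theta(\log n)$. The exponent in Remark 4 therefore has the optimal order.

*Proof.* We have $2\le w\le m-2$. By the minimality of $w$,
$$n>\sum_{v<w}\binom{m-2}{v}\ge\max\Big\{2^{w-1},\ \Big(\frac{m-2}{w-1}\Big)^{w-1}\Big\}. \tag{12}$$
In particular, $w\le1+\log_2n$. For (a), give the robots distinct sets $B_j\subseteq\{1,\dots,m-2\}$ of size at most $w$, and apply Proposition 7.

For (b), consider a plan of any duration that satisfies (2) for some $p\in\{-D,D\}^n$ and has excursion $X\le n^{w/1000}$. Put
$$\Psi(\varphi)=W(\varphi)\cos\varphi=\mathbb E\cos\big((1+Z)\varphi\big).$$
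Its derivative of order $r$ is bounded by $2^r$. By (7),
$$\Big|\int_0^T\Psi(\varphi_j)\,ds_j-p_j\Big|\le D/2. \tag{13}$$
We approximate these $n$ integrals by linear forms in far fewer than $n$ variables.

**Step 1: rounding the activation times.** Put
$$L=\lceil\ln^5n\rceil,\qquad q=\lceil2n^{1/4}\rceil,\qquad k=\lfloor w/200\rfloor,$$
$$\zeta_g(t)=\min\Big\{L,\ \frac{\lfloor mq\,\tau_g(t)\rfloor}{mq}\Big\}.$$
The vector $\zeta(t)$ is nondecreasing in each coordinate. Its values therefore lie on a maximal chain of the grid of mesh $1/(mq)$ in $[0,L]^m$. Such a chain has $Q=m^2qL$ steps, and there are at most $m^Q$ chains.

Let $b_j(\zeta)=\sum_{g:\,j\notin G_g}\zeta_g$. We always have $\varphi_j(t)\ge b_j(\zeta(t))$. If $b_j(\zeta(t))<L$, then no coordinate in this sum has reached $L$, and so $\varphi_j(t)\le b_j(\zeta(t))+1/q$.

**Step 2: simplifying the integrals.** At times when $b_j(\zeta(t))\ge L$, replace the integrand in (13) by $0$. By (5) and (6), this changes the integral by at most
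$$3X\sum_{l\ge L}e^{3-\sqrt{\delta l}/2}.$$
This tends to $0$, because $\ln X=O(\ln^2n)$.

At the other times, replace $\Psi$ by its Taylor polynomial of degree $k$ at $b_j(\zeta(t))$. The pointwise error is at most $(2/q)^{k+1}\le n^{-w/800}$. At these times $\varphi_j\le L+1$, so by (5) the integral changes by at most
$$3X(L+2)\,n^{-w/800}\le3(L+2)\,n^{-w/4000}.$$
This also tends to $0$. For large $n$, the modified integral $y_j$ is therefore nonzero and has the sign of $p_j$.

**Step 3: counting.** Fix the chain, and write $\tau=(\tau_1,\dots,\tau_m)$. Since $\varphi_j-b_j(\zeta)$ is a sum of coordinates of $\tau-\zeta$, each $y_j$ is a linear form in the moments
$$\int_{\{t:\ \zeta(t)=\zeta\}}(\tau(t)-\zeta)^\alpha\,d\tau_g(t).$$
Here $\zeta$ ranges over the chain, $g$ over the groups, and $\alpha$ over the multi-indices with $|\alpha|\le k$. The coefficients of these forms do not depend on the plan. The number of moments is
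$$N=(Q+1)\,m\binom{m+k}{k}.$$

We claim that $\binom{m+k}k\le n^{1/4}$. This is clear if $k=0$. Otherwise put $x=2(m-2)/(w-1)$. Then $x\ge2$ and $x\ge m/w$. By (12), $x^{w-1}\le n^2$, so $x^w\le n^4$. The function $k\mapsto(e(1+m/k))^k$ is increasing, and therefore
$$\binom{m+k}k\le\big(e(1+200m/w)\big)^{w/200}\le(547x)^{w/200}\le x^{11w/200}\le n^{1/4}.$$

It follows that $Q\le N=O(n^{0.8}\ln^5n)$. By the bound on sign patterns, the number of possible sign vectors of $(y_1,\dots,y_n)$, over all chains, is at most
$$m^Q(n+1)^N\le2^{n^{0.9}}$$
for large $n$. The sign vector determines $p$, which proves (b). ∎

Table 1 collects the bounds for large swarms.

| Allocation | Number of groups | Worst-case time and excursion |
|---|---|---|
| One robot per group | $n+1$ | tower of height $n\pm O(1)$ |
| Binary [9] | $\lceil\log_2(n+2)\rceil+1$ | tower of height $\log_2n\pm O(1)$ |
| Binary, plus the group of all robots | $\lceil\log_2(n+2)\rceil+2$ | $n^{\Theta(\log n)}$ |
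| Best possible | $\lceil\log_2n\rceil+2\le m\le n^{1/10}$ | $n^{\Theta(w)}$ |

**Table 1.** Open-loop cost for targets with $|p_j|\le D$, with $\delta$, $D$ and $\varepsilon$ fixed as in (10).

## 7 Conclusion

This paper determines how far open-loop group-control extends to robots with uncertain turning rates. Approximate controllability survives, but local controllability does not. The cost is governed by the cover number of the groups. For the binary allocation, unilateral inputs need a tower of height $\log_2n\pm O(1)$ where bilateral inputs need polynomial time. A group that contains every robot removes the tower, but no allocation with subpolynomially many groups achieves polynomial worst-case time or workspace.

The constants have not been optimized, and the results are asymptotic. The lower bounds do not apply to individually calibrated robots, to feedback control, or to plans that accept rare but very large errors. A natural next question is how many measurements of the swarm are needed to restore polynomial time, in the spirit of planning with limited sensing [11].
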